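# Diverse Committees with Incomplete Approval Ballots: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lindeboom, Brehm, Grossi and Murukannaiah says that a $(1-1/e)\gamma$-approximate Chamberlin–Courant committee of size $k$ can be found among $m$ candidates, with probability $1-\delta$, using $O\big((\frac{\gamma}{1-\gamma})^2km\log\frac{km}{\delta}\big)$ approval queries, regardless of the number $n$ of voters. We show that this is false as stated: under its hypothesis, every algorithm needs $\Omega(nm)$ queries. What is missing is a lower bound $\rho$ on the optimal score. We prove the stated bound with an extra factor $1/\rho$, for every admissible query size, and show that this factor is necessary. Our algorithm replaces the greedy choice by a lottery. Its analysis consists of one expectation bound, Markov's inequality and a telescoping sum. We also repair the matroid version of the theorem.

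## 1 Introduction

Online deliberation platforms collect far more statements than any participant can read. A platform that wants to summarize the discussion must therefore choose a few statements after showing each participant only a small selection. Halpern et al. [10] modelled this task as an approval-based committee election in which ballots are revealed through queries.

Lindeboom et al. [12] asked for a summary that is *diverse*, meaning that as many participants as possible approve at least one of its statements. Their main result [12, Theorem 2] says that a sampled greedy algorithm comes arbitrarily close to the ratio $1-1/e$, with a number of queries that is nearly linear in the number of statements and independent of the number of participants.

Our aim is a simpler proof of this result. The printed statement cannot be proved, because it has counterexamples, and both its hypothesis and its algorithm must change. After these changes the claimed bound holds whenever a constant fraction of the voters can be represented, and it has a short proof.

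## 2 Related work and contribution

*Coverage from sampled voters.* Maximizing the approval-based Chamberlin–Courant score [4] is the Maximum Coverage problem. The greedy ratio $1-1/e$ [14] is the best possible in polynomial time unless $\mathsf P=\mathsf{NP}$ [6]. Filmus and Ward [7] attain it over matroids by local search.

If sampled voters hand in *complete* ballots, a union bound over all committees shows that $O(\epsilon^{-2}k\log m)$ voters suffice for additive error $\epsilon$. See Kehne [11] and Neoh et al. [15, Theorem 4.3], and McGregor and Vu [13] for a multiplicative version. That argument is short, but it asks each sampled voter about every candidate, which the query sets of [10, 12] are meant to avoid.

Sampled greedy algorithms instead control the error of each of the $k$ selections separately [5, 12, 15]. With the worst-case error $\epsilon/k$ per selection, the analyses in [12] and [15, Theorem 4.5] give about $k^3m/\epsilon^2$ queries for additive error $\epsilon$. This exceeds the bound claimed in [12] by a factor $k^2$.

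*Exponential weights.* Our lottery uses the multiplicative weights update [8]. Streeter and Golovin [17] run one such learner for each greedy step. Closest to our method, Ross et al. [16] use a single learner for all steps, with the discount factors $(1-1/k)^{k-i}$ that we also use. They update it between complete lists and bound the average list. We update it between the seats of one committee and bound that committee with high probability. Greedy selection by exponential lotteries also appears in differential privacy [9]. Our Lemma 6 is a sequential form of the exponential-moment argument for Gibbs posteriors; see Zhang [18].

*Our contribution.* *First*, we show that Theorems 2 and 5 of [12] are false as stated, for any choice of algorithm (Proposition 2). *Second*, we give a self-contained proof of the corrected main theorem (Theorem 4). It recovers the claimed dependence on $k$, $m$, $\gamma$ and $\delta$, and its dependence on $k$, $m$ and $\rho$ is optimal up to the logarithm. *Third*, we correct the matroid theorem (Theorem 5), with a short derivation of the inequality behind [7]. Table 1 compares the bounds. All proofs are in the appendices.

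| | Claimed in [12] | Upper bound | Lower bound |
|---|---|---|---|
| No matroid | $\tilde O(km)$ | $\tilde O(km/\rho)$ | $\Omega(km/\rho)$ |
| Matroid | $\tilde O(k^3m)$ | $\tilde O(k^3m/\rho^2)$ | $\Omega(km/\rho)$ |

*Table 1: Query complexity for fixed $\gamma$ and $\delta$ when the optimal score is at least $\rho$. The tilde hides logarithms.*

## 3 Preliminaries

There are $n$ voters, a set $C$ of $m$ candidates, and a committee size $k$. Voter $v$ approves the set $A(v)\subseteq C$.

**Definition 1.** The *Chamberlin–Courant score* $\mathrm{CC}(W)$ of $W\subseteq C$ is the fraction of voters $v$ with $A(v)\cap W\neq\emptyset$. We call these voters *covered* by $W$.

Let $O$ be an optimal committee of size $k$, and put $\mathrm{OPT}=\mathrm{CC}(O)$ and $\Delta(W,c)=\mathrm{CC}(W\cup\{c\})-\mathrm{CC}(W)$. A voter covered by $O$ but not by $W$ contributes to $\Delta(W,o)$ for some $o\in O$. Hence

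$$\sum_{o\in O}\Delta(W,o)\ \ge\ \mathrm{OPT}-\mathrm{CC}(W).\tag{1}$$

## 4 Incomplete information

A *query* reveals whether one voter approves one candidate. As in [12], our algorithms draw voters uniformly with replacement and show each drawn voter at most $t$ candidates, where $k<t\le m$.

Theorem 2 of [12] assumes only that at least $k$ ballots are non-empty. It claims the ratio $(1-1/e)\gamma$, with probability $1-\delta$, from

$$O\Big(\big(\tfrac{\gamma}{1-\gamma}\big)^2\,km\log\tfrac{km}{\delta}\Big)\tag{2}$$

queries. Theorem 5 of [12] makes a similar claim for matroids, also independent of $n$, assuming that $k\ge3$ and that every candidate has an approval. Neither assumption suffices.

**Proposition 2.** *Let $k\ge3$, $m\ge7k$ and $n\ge2k$. There is a family of instances that satisfy both assumptions and have $\mathrm{OPT}=(k+1)/n$, with the following property. Any randomized adaptive algorithm that makes at most $q$ queries and achieves $\mathbb E[\mathrm{CC}(W)]\ge\mathrm{OPT}/2$ on each of them has $q\ge nm/14$.*

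Take the values $\gamma=0.85$ and $\delta=0.05$ used in [12]. Then $(1-\delta)(1-1/e)\gamma>1/2$, so letting $n\to\infty$ refutes both theorems (for the second, use the uniform matroid). For any $\rho\le1/2$, taking $n=\lfloor(k+1)/\rho\rfloor$ shows that $km/(14\rho)$ queries are needed even under the promise $\mathrm{OPT}\ge\rho$.

The error in the proof of [12, Theorem 2] is one of units. It absorbs a total sampling error of $k\epsilon$ by arguing that the greedy score is at least $k$. But this score is a number of voters, whereas $\epsilon$ is a fraction of the electorate. In consistent units, the argument yields only $\mathrm{CC}(W)\ge(1-1/e)(\mathrm{OPT}-k\epsilon)$.

Strengthening the hypothesis does not rescue the original algorithm.

**Example 3.** Take $n=6k$ voters, split into $k$ groups of six. Introduce one candidate for each group and one for each triple of voters, approved by exactly those voters. Then $\mathrm{OPT}=1$. Yet with $t=m$, $\gamma=0.85$ and $\delta=0.05$, Algorithm 2 of [12] scores at most $1/2<(1-1/e)\gamma$ with probability tending to $1$ as $k\to\infty$.

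### 4.1 Upper bound for the unconstrained setting

*Passes.* We use the query sets of [12]. Given $W$ with $|W|<t$, split $C\setminus W$ into as few blocks of size at most $t-|W|$ as possible. A *pass at $W$* draws one voter for each block $B$ and asks that voter about $W\cup B$. It costs at most

$$t\Big\lceil\frac{m-|W|}{t-|W|}\Big\rceil\le\frac{2mt}{t-|W|}\tag{3}$$

queries. A candidate $c\notin W$ scores a *hit* if the voter of its block approves $c$ and no member of $W$. Members of $W$ score no hits. Thus every $c\in C$ scores a hit with probability $\Delta(W,c)$.

*The lottery algorithm.* Each hit raises the weight of a candidate, and each seat is drawn in proportion to the weights. The weights are never reset.

> **Algorithm 1: LOTTERY-GREEDY**
>
> Set $\epsilon=(1-\gamma)/5$ and $L=\ln(km/\delta)/(\epsilon\rho)$. Let $W_0=\emptyset$ and give every candidate weight $1$.
>
> For $i=1,\dots,k$, put
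> $$w_i=\big(1-\tfrac1k\big)^{k-i},\qquad s_i=\tfrac{k-i+1}{k},\qquad \ell_i=\big\lceil L\sqrt{s_i}/\epsilon\big\rceil,\qquad a_i=Lw_i/\ell_i,$$
> and do the following.
> 1. Make $\ell_i$ passes at $W_{i-1}$. For each hit, multiply the weight of its candidate by $1+a_i$.
> 2. Draw $c_i\in C$ with probability proportional to its weight, and set $W_i=W_{i-1}\cup\{c_i\}$.
>
> Return $W_k$, filled up arbitrarily to size $k$.

**Theorem 4.** *Let $k<t\le m$, $\gamma,\delta\in(0,1)$ and $\rho\in(0,1]$. If $\mathrm{OPT}\ge\rho$, then Algorithm 1 is $(1-1/e)\gamma$-approximate with probability at least $1-\delta$. It always makes at most*
$$\frac{150}{\rho\,(1-\gamma)^2}\;km\ln\frac{km}{\delta}$$
*queries.*

We add three comments. First, for constant $\rho$ and $\gamma\ge1/2$ this is exactly the bound (2). Since (2) vanishes as $\gamma\to0$, it must in any case be read with $\gamma$ bounded away from zero.

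Second, the promise is used only in the last step of the analysis. Running the algorithm with $\rho=1$ gives $\mathrm{CC}(W)\ge(1-1/e)\mathrm{OPT}-(1-\gamma)$ with probability $1-\delta$ on *every* instance, within the bound (2).

Third, the proof never shows that an estimate is accurate or that an individual seat is well chosen. It bounds the loss of all $k$ rounds at once, which is what saves the factor $k^2$. The factors $s_i$ serve only the range $k<t<2k$, where late passes are expensive. For $t\ge2k$ one may take $s_i=1$ throughout.

### 4.2 Upper bound for a setting with matroid constraints

*The auxiliary objective.* Now the committee must be a basis of a matroid of rank $k$, and $O$ is an optimal basis. We use the objective of Filmus and Ward [7], written as

$$\Phi(W)=\frac1n\sum_v\ \sum_{0\le h<|A(v)\cap W|}d_h,\qquad d_h=\int_0^1x^he^{-x}\,dx.$$

For the current basis $W$ and any $c\in C$, put

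$$u(c)=\Phi(W\cup\{c\})-\Phi(W\setminus\{c\}).$$

A voter contributes $d_{|A(v)\cap W\setminus\{c\}|}$ to this average if she approves $c$, and $0$ otherwise. So a pass at $W$ gives an unbiased sample of every $u(c)$, with values in $[0,1]$. For $c\in W$ we use the voter of the first block.

*The local search algorithm.* We compare the shifted values $z(c)=u(c)+\rho/k$ multiplicatively. Mixed additive and multiplicative errors of this kind are used in [1, 5].

> **Algorithm 2: RATIO-SEARCH**
>
> Set $\epsilon=(1-\gamma)/25$, $T=1+\lceil k(1+\ln k)/(\epsilon\rho)\rceil$ and $\ell=\lceil 3k\ln(2mT/\delta)/(\epsilon^2\rho)\rceil$. Let $W$ be any basis.
>
> Repeat at most $T$ times:
> 1. Make $\ell$ passes at $W$. For each $c$, let $\hat z(c)$ be $\rho/k$ plus the sample mean for $u(c)$.
> 2. If exchanging some $c\in W$ for some $c'\notin W$ gives a basis and $\hat z(c')\ge(1+4\epsilon)\hat z(c)$, make one such exchange. Otherwise stop.
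>
> Return $W$.

**Theorem 5.** *Let the parameters be as in Theorem 4. If $\mathrm{OPT}\ge\rho$, then Algorithm 2 is $(1-1/e)\gamma$-approximate with probability at least $1-\delta$. Its query complexity is*
$$O\Big(\frac{t}{t-k}\cdot\frac{k^2\log(2k)}{\rho^2(1-\gamma)^3}\;m\log\frac{m}{\delta\rho(1-\gamma)}\Big).$$

Since $t/(t-k)\le k+1$, for constant $\rho$ and $\gamma\ge1/2$ this lies within the bound claimed in [12, Theorem 5]. For $t\ge2k$ it saves a further factor $k$.

## 5 Outlook

The number of queries needed for a diverse committee depends on the fraction of voters that can be represented. Without constraints we have determined this dependence up to a logarithm. Two questions remain. *First*, can the bound of Theorem 4 be attained over every matroid? *Second*, does the lottery analysis extend to ballots that are inaccurate as well as incomplete?

## References

[1] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

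[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1, 1969.

[4] J. R. Chamberlin and P. N. Courant. Representative deliberations and representative decisions. *Amer. Polit. Sci. Rev.* 77, 1983.

[5] W. Chen, S. Xing and V. G. Crawford. A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155.

[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[7] Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. *STACS*, 2012.

[8] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55, 1997.

[9] A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

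[10] D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz and M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023.

[11] G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446.

[12] F. Lindeboom, M. Brehm, D. Grossi and P. K. Murukannaiah. Diverse committees with incomplete or inaccurate approval ballots. *AAMAS*, 2026. arXiv:2506.10843.

[13] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. arXiv:1610.06199.

[14] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.

[15] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588.

[16] S. Ross, J. Zhou, Y. Yue, D. Dey and J. A. Bagnell. Learning policies for contextual submodular prediction. *ICML*, 2013.

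[17] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

[18] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory* 52, 2006.

## A Proof of Theorem 4

We first show that the elected candidates gain, in total, almost as much as any fixed candidate would have gained. Write $\Delta_i(c)=\Delta(W_{i-1},c)$.

**Lemma 6.** *Fix $o\in C$ and put $r_i(c)=Lw_i\big(\frac{\Delta_i(o)}{1+a_i}-\Delta_i(c)\big)$. Then $\mathbb E\exp\big(\sum_{i=1}^k r_i(c_i)\big)\le m$.*

*Proof.* Let $\pi_i$ be the distribution from which $c_i$ is drawn, and let $\pi_0$ be uniform. Condition on the first $i-1$ rounds, which determine $\pi_{i-1}$ and the function $r_i$.

Suppose that in one pass $c$ scores $x\in\{0,1\}$ hits and $o$ scores $y\in\{0,1\}$. The ratio of their weights is then multiplied by

$$(1+a_i)^{x-y}\ \le\ 1+a_ix-\frac{a_i}{1+a_i}\,y,$$

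as the four cases show. Since $a_i=Lw_i/\ell_i$, the right side has expectation $1-r_i(c)/\ell_i\le e^{-r_i(c)/\ell_i}$. The $\ell_i$ passes are independent, so

$$\mathbb E\,\frac{\pi_i(c)}{\pi_i(o)}\ \le\ e^{-r_i(c)}\,\frac{\pi_{i-1}(c)}{\pi_{i-1}(o)}.$$

As $c_i$ is drawn from $\pi_i$, this gives

$$\mathbb E\,\frac{e^{r_i(c_i)}}{\pi_i(o)}=\sum_{c}e^{r_i(c)}\,\mathbb E\,\frac{\pi_i(c)}{\pi_i(o)}\ \le\ \frac1{\pi_{i-1}(o)}.$$

Iterating over the rounds, we get $\mathbb E\big[e^{\sum_ir_i(c_i)}/\pi_k(o)\big]\le1/\pi_0(o)=m$. The lemma follows because $\pi_k(o)\le1$. ∎

*Proof of Theorem 4.* Apply Markov's inequality to Lemma 6 for each of the $k$ members of $O$. With probability at least $1-\delta$, every $o\in O$ satisfies

$$\sum_iw_i\Big(\frac{\Delta_i(o)}{1+a_i}-\Delta_i(c_i)\Big)\le\frac{\ln(km/\delta)}L=\epsilon\rho.$$

Write $f_i=\mathrm{CC}(W_i)$, so that $\Delta_i(c_i)=f_i-f_{i-1}$. By (1), the average of $\Delta_i(o)/(1+a_i)$ over $o\in O$ is at least $\big((1-a_i)\mathrm{OPT}-f_{i-1}\big)/k$. Averaging over $O$ therefore gives

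$$\sum_iw_i\Big(f_i-\big(1-\tfrac1k\big)f_{i-1}\Big)\ \ge\ \frac{\mathrm{OPT}}k\sum_iw_i(1-a_i)-\epsilon\rho.$$

The left side telescopes to $f_k$. On the right, $\frac1k\sum_iw_i=1-(1-\frac1k)^k\ge1-1/e$. Also $w_ia_i\le\epsilon/\sqrt{s_i}$, and $\sum_i1/\sqrt{s_i}=\sum_{j=1}^k\sqrt{k/j}\le2k$. Hence

$$f_k\ \ge\ (1-1/e-2\epsilon)\,\mathrm{OPT}-\epsilon\rho.$$

Since $\rho\le\mathrm{OPT}$ and $3\epsilon\le(1-1/e)(1-\gamma)$, this is at least $(1-1/e)\gamma\,\mathrm{OPT}$.

It remains to count queries. By (3), a pass in round $i$ costs at most $2mt/(t-i+1)\le2m/s_i$. The total is therefore at most

$$\sum_i\frac{2m}{s_i}\Big(\frac{L\sqrt{s_i}}\epsilon+1\Big)\ \le\ 2km\Big(\frac{2L}\epsilon+1+\ln k\Big)\ \le\ \frac{6kmL}\epsilon,$$

where we used $L/\epsilon\ge25\ln(2k)\ge1+\ln k$. Substituting $L$ and $\epsilon$ gives the stated bound. ∎

## B Proof of Theorem 5

We use two standard facts.

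- *Bernstein's inequality* [2], in the following form. Let $\bar X$ be the mean of $\ell$ independent $[0,1]$-valued variables, each with expectation $u\le z$, and let $0<\epsilon\le1$. Then $\mathbb P(|\bar X-u|>\epsilon z)\le2e^{-\ell\epsilon^2z/3}$.
- *Basis exchange* [3]. For bases $W$ and $O$ there is a bijection $\sigma:W\setminus O\to O\setminus W$ such that $(W\setminus\{c\})\cup\{\sigma(c)\}$ is a basis for every $c\in W\setminus O$.

The numbers $d_h$ decrease from $d_0=1-1/e$ and satisfy $d_h\le1/(h+1)$, so $0\le\Phi\le1+\ln k$ on bases. Integration by parts gives $hd_{h-1}=d_h+1/e$ for $h\ge1$. Write $u(S)=\sum_{c\in S}u(c)$, and likewise for $z$. The next lemma is a form of the key inequality of [7].

**Lemma 7.** *For every basis $W$, we have $u(W)\le\mathrm{CC}(W)$ and $\mathrm{CC}(W)-u(W)+u(O)\ge(1-1/e)\mathrm{OPT}$.*

*Proof.* Consider a voter who approves $h$ members of $W$. Her contribution to $\mathrm{CC}(W)-u(W)$ is $0$ if $h=0$ and $1-hd_{h-1}$ otherwise. In both cases it equals $d_0-d_h\ge0$. If she is covered by $O$, she also contributes at least $d_h$ to $u(O)$, for a total of at least $d_0$. Now average over the voters. ∎

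*Proof of Theorem 5.* We have $z(c)\ge\rho/k$. By Bernstein's inequality and a union bound over at most $mT$ estimates, with probability at least $1-\delta$ every estimate satisfies $|\hat z(c)-z(c)|\le\epsilon z(c)$. Assume this, and recall that $\epsilon\le1/25$.

Every exchange that is made satisfies

$$z(c')\ge\frac{(1+4\epsilon)(1-\epsilon)}{1+\epsilon}\,z(c)\ge(1+\epsilon)z(c).$$

Because the $d_h$ decrease, the exchange raises $\Phi$ by at least $u(c')-u(c)\ge\epsilon\rho/k$. So fewer than $T$ exchanges are made, and the algorithm stops in step 2.

At that point, every feasible exchange satisfies

$$z(c')\le\frac{(1+4\epsilon)(1+\epsilon)}{1-\epsilon}\,z(c)\le(1+7\epsilon)z(c).$$

Summing along $\sigma$ and adding the members of $W\cap O$ gives $z(O)\le(1+7\epsilon)z(W)$. By the first part of Lemma 7,

$$u(O)-u(W)=z(O)-z(W)\le7\epsilon\,(u(W)+\rho)\le14\epsilon\,\mathrm{OPT}.$$

The second part now gives $\mathrm{CC}(W)\ge(1-1/e-14\epsilon)\mathrm{OPT}\ge(1-1/e)\gamma\,\mathrm{OPT}$. By (3), the algorithm makes at most $T\ell\cdot2mt/(t-k)$ queries. ∎

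## C Lower bounds: proofs of Proposition 2 and Example 3

*Proof of Proposition 2.* Let one fixed voter approve every candidate. Choose distinct further voters $v_1,\dots,v_k$ and distinct candidates $b_1,\dots,b_k$ uniformly at random. Voter $v_j$ approves only $b_j$, and all remaining ballots are empty. Both assumptions hold, and $\mathrm{OPT}=(k+1)/n$.

By symmetry, $p=\mathbb P(b_j\in W)$ does not depend on $j$. The guarantee gives $1+kp\ge(k+1)/2$, so $p\ge1/3$.

Fix the algorithm's random choices and the pairs $(v_j,b_j)$ for $j\ge2$. Then $(v_1,b_1)$ is uniform on a product of $n-k$ voters and $m-k+1$ candidates. Run the algorithm with this one approval erased. If it tries to exceed $q$ queries, cut it off and return any committee. This run does not depend on $(v_1,b_1)$, and it coincides with the real run unless it queries that pair. Therefore

$$\frac13\le p\le\frac q{(n-k)(m-k+1)}+\frac k{m-k+1}\le\frac q{(n-k)(m-k)}+\frac16.$$

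Hence $q\ge(n-k)(m-k)/6\ge nm/14$. ∎

*Proof for Example 3.* With $t=m$, each round of [12, Algorithm 2] draws $\ell$ voters and elects an unelected candidate with the most hits. For the given parameters, $\ell=\Theta(\log k)$ and $\ell\ge8\ln k$.

Suppose that only triples have been elected so far, so that at least half of the voters are uncovered. The probability that three of the draws fall in one group is at most $\ell^3/k^2$. The probability that fewer than three draws are uncovered is at most $\binom\ell2 2^{2-\ell}=O(\ell^2/k^5)$. If neither event occurs, every group has at most two hits and some unelected triple has at least three, so another triple is elected.

Thus, with probability $1-O(\ell^3/k)$, all $k$ rounds elect triples. These cover at most $3k=n/2$ voters. ∎
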